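# A short proof of the Skorokhod error bound for a kernel estimate of a regression function with a jump

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and results

Consider observations

$$Y_i=g(t_i)+\epsilon_i,\qquad t_i=i/n,\quad 1\le i\le n,$$

whose errors are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$. The regression function is

$$g=f+\Delta 1_{[\tau,1]},\qquad 0<\tau<1,$$

where the continuous part $f$, the jump size $\Delta$ and the change-point $\tau$ are all unknown.

Let $\hat\tau\in(0,1)$ and $\hat\Delta\in\mathbb R$ be arbitrary estimators of $\tau$ and $\Delta$. The method of Kang, Koo and Park [1] removes the estimated jump, smooths the values $Y_i^*=Y_i-\hat\Delta1_{[\hat\tau,1]}(t_i)$, and puts the jump back:

$$\hat g^*=\hat f+\hat\Delta1_{[\hat\tau,1]},\qquad \hat f(t)=\frac1h\sum_{i=1}^nY_i^*\int_{s_{i-1}}^{s_i}K^*\Big(\frac{t-u}{h}\Big)\,du. \tag{1}$$

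Here $0<h\le1/2$, $s_0=0$, $s_n=1$, and $s_i=(t_i+t_{i+1})/2$ for $0<i<n$. The kernel and its supporting interval depend on $t$:

$$K^*=\begin{cases}K_+(\cdot,q)\ \text{ on }[-1,q],\quad q=t/h,& t<h,\\ K\ \text{ on }[-1,1],& h\le t\le1-h,\\ K_-(\cdot,q)\ \text{ on }[-q,1],\quad q=(1-t)/h,& t>1-h.\end{cases}$$

Each of these kernels has integral one. No other moment condition on them will be needed.

Rates of convergence in $L_2$ were obtained in [1]. Račkauskas and Tamulis [2] bounded the expected error in the Skorokhod distance

$$d_S(x,y)=\inf_{\lambda}\big\{\|x-y\circ\lambda\|_\infty+\|\lambda-\mathrm{id}\|_\infty\big\},$$

where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. We give an elementary proof of their theorem in the following stronger form.

**Theorem 1.** *Let $|f(s)-f(t)|\le L|s-t|$ on $[0,1]$. Let each kernel $\kappa\in\{K,K_\pm(\cdot,q)\}$ be continuously differentiable on its supporting interval and satisfy there*

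$$\sup|\kappa|+\int|\kappa'|\le V, \tag{2}$$

*with $V$ independent of $q$. Then, for all $n\ge1$ and $0<h\le1/2$, the estimator (1) satisfies*

$$Ed_S(\hat g^*,g)\le c_1E|\hat\Delta-\Delta|+c_2\Big(h+\frac1{h\sqrt n}\Big)+c_3h^{-1}E\big(|\hat\Delta|\,|\hat\tau-\tau|\big), \tag{3}$$

*where $c_1=1+2V$, $c_2=1+L+V(2L+2|\Delta|+3\sigma)$ and $c_3=1+V$.*

The theorem in [2] has the additional term $E|\hat\tau-\tau|$ on the right, and it requires an error moment of order $p>2$. Our statement also makes three points explicit.

* Uniformity in $q$ is tacit in [2], whose proof uses one Lipschitz constant $A$ for all the kernels. This implies (2) with $V=1+4A$, since each kernel integrates to one over an interval of length between 1 and 2.
* The factor printed as $\hat\Delta$ in [2] has to be read as $|\hat\Delta|$. Otherwise the bound could be negative.
* The statement in [2] lists only the dependence of the constants on the kernels and on $L$. The Remark after the proof shows that $c_2$ must also depend on $\sigma$ and $\Delta$ in a bound valid for every $n$, and that this dependence can be dropped for large $n$ when $h\to0$.

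The only earlier proof we know is that of [2]. It splits the error into four terms and controls the noise term by Rosenthal's inequality and a metric entropy theorem. The entropy integral there converges only for $p>2$. Here a single integration by parts treats the bias, the misplaced jump and the noise together. The noise then enters only through the range of one random walk, which does not depend on $t$, so no increments in $t$ have to be estimated. The expected range is bounded by a variance computation, and the proof quotes no auxiliary result.

The ingredients are classical. The polygonal time change is the one used in [2]. Integration by parts as a route to uniform bounds for kernel estimators goes back at least to Nadaraya [3]. Lemma 2 is a special case of an inequality of Dubins and Schwarz [4]. We prove it by squaring Lindley's recursion, a device from queueing theory (see Kingman [5]).

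## 2. Proof of Theorem 1

Put

$$\delta=|\hat\tau-\tau|,\qquad \eta=|\hat\Delta-\Delta|,\qquad m=\min(|\Delta|,|\hat\Delta|),\qquad J=\Delta1_{[\tau,1]}-\hat\Delta1_{[\hat\tau,1]}.$$

Let $B=[\min(\tau,\hat\tau),\max(\tau,\hat\tau))$. The function $|J|$ equals $|\Delta|$ or $|\hat\Delta|$ on $B$, and $0$ or $\eta$ elsewhere. Thus

$$|J|\le\eta+m1_B. \tag{4}$$

*Reduction to the uniform norm.* Suppose first that $\delta>h$, and take $\lambda=\mathrm{id}$. Since $\hat g^*-g=\hat f-f-J$, inequality (4) gives $d_S(\hat g^*,g)\le\|\hat f-f\|_\infty+\eta+m$.

If $\delta\le h$, take the polygonal $\lambda$ with vertices $(0,0)$, $(\hat\tau,\tau)$, $(1,1)$. Then $\|\lambda-\mathrm{id}\|_\infty=\delta\le h$ and

$$\hat g^*-g\circ\lambda=(\hat f-f)+(f-f\circ\lambda)+(\hat\Delta-\Delta)1_{[\hat\tau,1]}.$$

In both cases, therefore,

$$d_S(\hat g^*,g)\le\|\hat f-f\|_\infty+\eta+(1+L)h+\frac{m\delta}h. \tag{5}$$

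*Integration by parts.* For $u\in[s_{i-1},s_i)$ write $\bar u=t_i$ and $e(u)=\epsilon_i$. Then $|\bar u-u|\le1/n$ and $Y_i^*=f(\bar u)+J(\bar u)+e(u)$.

Fix $t$. The function $k(u)=K^*((t-u)/h)$ has supporting interval $[a,b]=[t-h,t+h]\cap[0,1]$ and integral $h$. Set

$$F(x)=\int_a^x\big(f(\bar u)-f(t)+J(\bar u)+e(u)\big)\,du,\qquad a\le x\le b.$$

By (1) and (2),

$$h|\hat f(t)-f(t)|=\Big|\int_a^bkF'\Big|=\Big|k(b)F(b)-\int_a^bk'F\Big|\le V\max_{[a,b]}|F|.$$

The interval $[a,b]$ has length at most $2h$, and on it $|f(\bar u)-f(t)|\le L(h+1/n)$. The set $\{u:\bar u\in B\}$ has length at most $\delta+2/n$. So (4) yields

$$|F|\le2h\Big(Lh+\frac Ln+\eta\Big)+m\Big(\delta+\frac2n\Big)+R,\qquad\text{where}\quad R=\max_{0\le x\le y\le1}\Big|\int_x^ye\Big|.$$

This bound does not involve $t$. Hence

$$\|\hat f-f\|_\infty\le V\Big(2Lh+\frac{2L}n+2\eta+\frac{m\delta}h+\frac{2m}{nh}+\frac Rh\Big). \tag{6}$$

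*The range of the random walk.* It remains to bound $ER$.

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent, with zero means and finite variances. Put $S_0=0$ and $S_j=X_1+\dots+X_j$. Then*

$$E\max_{0\le j\le n}S_j\le(ES_n^2)^{1/2}.$$

*Proof.* The variables $D_j=\max_{0\le i\le j}S_i-S_j$ satisfy $D_0=0$ and $D_j=\max(D_{j-1}-X_j,0)$. By independence,

$$ED_j^2\le E(D_{j-1}-X_j)^2=ED_{j-1}^2+EX_j^2.$$

Thus $ED_n^2\le ES_n^2$, and $E\max_jS_j=ED_n\le(ES_n^2)^{1/2}$. $\square$

Take $X_i=(s_i-s_{i-1})\epsilon_i$. The lengths $s_i-s_{i-1}$ are at most $2/n$ and sum to one, so $ES_n^2\le2\sigma^2/n$. The function $x\mapsto\int_0^xe$ is polygonal with vertices $(s_j,S_j)$, so $R=\max_jS_j+\max_j(-S_j)$. Lemma 2, applied to $(X_i)$ and to $(-X_i)$, gives

$$ER\le2\sigma\sqrt{2/n}\le3\sigma/\sqrt n.$$

Now insert (6) into (5), and note that

$$m\delta\le|\hat\Delta|\delta,\qquad \frac Ln+\frac m{nh}\le\frac{L+|\Delta|}{h\sqrt n}.$$

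Taking expectations gives (3), and Theorem 1 is proved. $\square$

**Remark** (on the constant $c_2$; not used above).

(a) *For fixed $n\ge2$ and $h$, dependence on $\sigma$ and $\Delta$ is unavoidable.* Take $f=0$ and $\hat\Delta=\Delta$. Every $\lambda$ fixes $0$, so $d_S(\hat g^*,g)\ge|\hat f(0)|$. Write $\hat f(0)=\sum_iw_iY_i^*$. The weights sum to one and $w_n=0$, so $w_j\ne0$ for some $j<n$.

If $\hat\tau=\tau$ and the errors are Gaussian, then $E|\hat f(0)|\ge\sigma|w_j|\sqrt{2/\pi}$. If instead $\tau=t_j$, $\Delta>n$ and $\hat\tau=\tau+1/\Delta$, then $E|\hat f(0)|\ge|E\hat f(0)|=\Delta|w_j|$. These lower bounds tend to infinity with $\sigma$ and $\Delta$ respectively. With fixed constants the right side of (3) would stay bounded, even after adding $E|\hat\tau-\tau|$.

(b) *Fix $\Delta$ and the error law, and let $h=h(n)\to0$. Then (3) holds for all large $n$ with $c_2=1+L+V(2L+1)$.* The proof of (6) uses only intervals of length at most $2h$. So $R$ may be replaced there by the maximum $R_h$ over such intervals.

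By Donsker's theorem [6], the polygonal process with vertices $\big(j/n,\ n^{-1/2}\sum_{i\le j}\epsilon_i\big)$ converges in law in $C[0,1]$ to $\sigma$ times a Brownian motion. Its uniform distance from $x\mapsto\sqrt n\int_0^xe$ is at most $n^{-1/2}\max_{i\le n}|\epsilon_i|$, which tends to zero in probability because $\sigma<\infty$. Hence $\sqrt nR_h\to0$ in probability.

The identity $\max_jS_j=D_n+S_n$ and its analogue for $(-S_j)$ show that $\sqrt nR$, and with it $\sqrt nR_h$, is bounded in $L_2$. Therefore $\sqrt nER_h\to0$. For large $n$ we get $ER_h+2|\Delta|/n\le n^{-1/2}$, and (5) and (6) give the claim.

## References

[1] K.-H. Kang, J.-Y. Koo, C.-W. Park, Kernel estimation of discontinuous regression functions, *Statist. Probab. Letters*, **47**, 277–285 (2000).

[2] A. Račkauskas, A. Tamulis, On uniform error of kernel estimate of discontinuous regression function, *Liet. Matem. Rink.*, **42** (spec. issue), 565–570 (2002).

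[3] E.A. Nadaraya, On non-parametric estimates of density functions and regression curves, *Theory Probab. Appl.*, **10**, 186–190 (1965).

[4] L.E. Dubins, G. Schwarz, A sharp inequality for sub-martingales and stopping-times, *Astérisque*, **157–158**, 129–145 (1988).

[5] J.F.C. Kingman, Some inequalities for the queue GI/G/1, *Biometrika*, **49**, 315–324 (1962).

[6] P. Billingsley, *Convergence of Probability Measures*, Wiley, New York (1968).

**Summary.** The Račkauskas–Tamulis bound on the expected Skorokhod error of a jump-adjusted kernel estimator is derived from one integration by parts and a variance computation. The regression function is Lipschitz apart from one jump, the kernels are smooth and uniformly bounded in size and variation, and the centred i.i.d. errors need only have finite variance.
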